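\documentclass[10pt,twoside]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\N{\mathbb N}
\def\R{\mathbb R}
\def\pd{{\bf PD}}
\def\cH{\mathcal H}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{An Elementary Proof of the Irregular Sampling Theorem for Tensor Product Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iske and Ohlsen showed that determining sequences for two positive definite kernels
combine to a determining sequence for the tensor product kernel, whose sampling functions
are the products of those of the factors.
We give a short, self-contained proof of their theorem.
One estimate for finite sums yields both the positive definiteness of the product kernel
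and the determining property. No tensor products of Hilbert spaces or of operators are needed.
The same estimate provides determining sets that lie in no determining grid.
\end{abstract}

%--------------------------------------------------------------------
\section{Introduction}
%--------------------------------------------------------------------
In a reproducing kernel Hilbert space (RKHS), as introduced by Aronszajn~\cite{Aronszajn1950},
every sample of a function is an inner product. Recovery from samples thus becomes a question
about bases. This viewpoint covers Shannon's theorem~\cite{Shannon1949}, and Nashed and
Walter~\cite{Nashed1991} used it to obtain far more general sampling theorems.

\medskip
This note concerns expansions
\begin{equation}
\label{eq:st}
    f=\sum_{z\in Z} f(z)L_z
\end{equation}
over irregular point sets $Z$. Iske and Ohlsen~\cite{IO2025} established~\eqref{eq:st} for
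{\em determining} sets, whose kernel matrix is bounded and bijective on $\ell_2$.
Their main result~\cite[Theorem~5.3]{IO2025} states that the tensor product $K$ of positive
definite kernels $K_1,K_2$ is positive definite, that the product of determining sets is
determining, and that the dual Riesz bases behind~\eqref{eq:st} are products, too.

Besides the Riesz theory for a single kernel, their proof draws on three results:
\begin{itemize}
\item[(i)] the positive definiteness of $K$, derived in~\cite{AEI2025} from the eigenvalues
of Kronecker products (see also~\cite{DeIaco2011} for covariance functions);
\item[(ii)] the identification of the RKHS of $K$ with the Hilbert tensor product of the RKHS
of $K_1$ and $K_2$~\cite{AEI2025,Aronszajn1950};
\item[(iii)] the theorem that tensor products of Riesz bases are Riesz
bases~\cite{Bourouihiya2008}.
\end{itemize}
We prove the full theorem without these results. A single computation with finite sums,
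Lemma~\ref{lem:product}, does the work of both (i) and (iii). Step (ii) is omitted altogether,
because the dual basis can be recognised by its values at the sampling points.
We also prove the facts needed for a single kernel, so that we assume only the existence of the
RKHS, basic Hilbert space theory, and the bounded inverse theorem.

\medskip
Our argument has close relatives. For exponential systems in $L^2$, Riesz bounds are
commonly obtained one variable at a time by Fubini's theorem; see Kozma and
Nitzan~\cite[Section~3]{Kozma2016} and Lee, Pfander and Walnut~\cite[Appendix~A]{Lee2024}.
Both papers also treat frequency sets other than grids.
We replace the integral by a finite orthonormal expansion, a device familiar from proofs of
Schur's product theorem~\cite{Schur1911}. The operator argument for a single kernel is
standard, cf.~\cite[Section~3.6]{Christensen2016}.
Our contribution is the observation that these elementary ideas suffice for the whole theorem.

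\medskip
We fix notation in Section~\ref{sec:rkhs} and prove the finite estimate in
Section~\ref{sec:riesz}. Section~\ref{sec:sampling} treats a single kernel, and
Section~\ref{sec:tp} contains the theorem for products.

%--------------------------------------------------------------------
\section{Kernels and their Hilbert Spaces}
\label{sec:rkhs}
%--------------------------------------------------------------------
All point sets below are nonempty and at most countable. We index coefficients by the points
themselves, so that no enumeration has to be chosen. For a symmetric function
$K:\R^d\times\R^d\longrightarrow\R$ and finitely supported real coefficients $c=(c_z)$, put
$$
    Q_K(c):=\sum_{z,w}c_zc_wK(z,w).
$$

\begin{definition}
We call a continuous symmetric $K$ {\em positive definite}, and write $K\in\pd(\R^d)$,
if $Q_K(c)>0$ for every finitely supported $c\neq0$.
\end{definition}

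By~\cite{Aronszajn1950}, each $K\in\pd(\R^d)$ has a unique Hilbert space $\cH_K$ of functions
on $\R^d$ which contains all $K_z:=K(z,\cdot)$ and in which
\begin{equation}
\label{eq:repro}
    (f,K_z)_K=f(z)\qquad\mbox{ for all } f\in\cH_K,\ z\in\R^d.
\end{equation}
Hence norm convergence implies pointwise convergence, and
\begin{equation}
\label{eq:norm}
    \Big\|\sum_z c_zK_z\Big\|_K^2=Q_K(c)
\end{equation}
for finitely supported $c$. For a point set $Z\subset\R^d$, let $\cH_{K,Z}$ be the closed span
of $\{K_z : z\in Z\}$. By~\eqref{eq:repro}, a function in $\cH_{K,Z}$ that vanishes on $Z$ is
orthogonal to $\cH_{K,Z}$, and so it is zero. In other words,
\begin{equation}
\label{eq:unique}
    \mbox{every $f\in\cH_{K,Z}$ is determined by its values on $Z$.}
\end{equation}

%--------------------------------------------------------------------
\section{Riesz Bases, Riesz Bounds, and their Products}
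\label{sec:riesz}
%--------------------------------------------------------------------
An {\em isomorphism} is a bounded linear bijection between Hilbert spaces. Its inverse is
bounded by the bounded inverse theorem, and its adjoint is again an isomorphism.
A {\em Riesz basis} $(f_z)_{z\in Z}$ of a Hilbert space $\cH$ is the image of the unit vectors
$e_z\in\ell_2(Z)$ under an isomorphism $\ell_2(Z)\longrightarrow\cH$.
Two Riesz bases $(f_z)$ and $(g_z)$ are {\em dual} if $(f_z,g_w)_{\cH}=\delta_{zw}$ for all $z,w\in Z$.

The next notion involves only finite sums. It therefore makes sense before we know that $K$
is positive definite.

\begin{definition}
Let $K$ be symmetric and $0<\lambda\leq\Lambda<\infty$. A point set $Z$ has
{\em Riesz bounds} $(\lambda,\Lambda)$ for $K$ if
$$
    \lambda\|c\|_2^2\leq Q_K(c)\leq\Lambda\|c\|_2^2
    \qquad\mbox{ for all $c$ with finite support in $Z$.}
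$$
\end{definition}

A continuous symmetric $K$ is positive definite if and only if every finite point set has
Riesz bounds, since $Q_K$ attains its extrema on each finite-dimensional unit sphere.

\medskip
The {\em tensor product kernel} of $K_1\in\pd(\R^{d_1})$ and $K_2\in\pd(\R^{d_2})$ is the
continuous symmetric function
\begin{equation}
\label{eq:tp}
    K\big((x,y),(x',y')\big):=K_1(x,x')\,K_2(y,y').
\end{equation}
The following lemma is the core of the proof. The main theorem needs only the case where all
sets $Y_x$ coincide, but the general case takes no extra work.

\begin{lemma}
\label{lem:product}
Let $X$ have Riesz bounds $(\lambda_1,\Lambda_1)$ for $K_1$, and for each $x\in X$ let $Y_x$
have Riesz bounds $(\lambda_2,\Lambda_2)$ for $K_2$. Then
$Z=\{(x,y) : x\in X,\ y\in Y_x\}$ has Riesz bounds
$(\lambda_1\lambda_2,\Lambda_1\Lambda_2)$ for the kernel $K$ in~\eqref{eq:tp}.
\end{lemma}

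\begin{proof}
Given $c$ with finite support in $Z$, put
$$
    g_x:=\sum_{y\in Y_x}c_{x,y}K_2(y,\cdot)\in\cH_{K_2}\qquad\mbox{ for } x\in X.
$$
Only finitely many $g_x$ are nonzero. Choose an orthonormal basis of their span, and let
$a^1_x,\ldots,a^r_x$ be the coordinates of $g_x$ in this basis. Since
$$
    \sum_{y,y'}c_{x,y}c_{x',y'}K_2(y,y')=(g_x,g_{x'})_{K_2}=\sum_{i=1}^r a^i_xa^i_{x'},
$$
multiplying by $K_1(x,x')$ and summing over $x,x'$ gives $Q_K(c)=\sum_iQ_{K_1}(a^i)$. Thus
$$
    Q_K(c)\geq\lambda_1\sum_{i=1}^r\|a^i\|_2^2
    =\lambda_1\sum_{x\in X}\|g_x\|_{K_2}^2
    \geq\lambda_1\lambda_2\|c\|_2^2,
$$
where the last step uses~\eqref{eq:norm} for $K_2$. The same line, with $\Lambda_1,\Lambda_2$
and both inequalities reversed, gives the upper bound.
\end{proof}

%--------------------------------------------------------------------
\section{Sampling Formulas for a Single Kernel}
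\label{sec:sampling}
%--------------------------------------------------------------------
We now link Riesz bounds to the notion introduced in~\cite[Definition~4.1]{IO2025}.

\begin{definition}
Let $K\in\pd(\R^d)$. A point set $Z\subset\R^d$ is {\em determining} in $\cH_K$ if
$A_{K,Z}:=(K(z,w))_{z,w\in Z}$ is the matrix of a bounded bijective operator on $\ell_2(Z)$.
A {\em determining sequence} enumerates such a set without repetition.
\end{definition}

The next statement includes Theorem~4.4 and Corollary~4.5 of~\cite{IO2025}.

\begin{theorem}
\label{thm:single}
Let $K\in\pd(\R^d)$. A point set $Z$ is determining in $\cH_K$ if and only if it has Riesz
bounds for $K$. In that case, $\sum_zc_zK_z$ converges in $\cH_{K,Z}$ for every
$c\in\ell_2(Z)$, and the sampling functions
\begin{equation}
\label{eq:L}
    L_z:=\sum_{w\in Z}(A_{K,Z}^{-1}e_z)_wK_w\qquad\mbox{ for } z\in Z
\end{equation}
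satisfy $L_z(w)=\delta_{zw}$ for $w\in Z$. Moreover, $(K_z)_{z\in Z}$ and $(L_z)_{z\in Z}$ are
dual Riesz bases of $\cH_{K,Z}$, and~\eqref{eq:st} holds for all $f\in\cH_{K,Z}$.
All these series converge in norm, in any order.
\end{theorem}

\begin{proof}
Either condition gives $Q_K(c)\leq C\|c\|_2^2$ for $c$ with finite support in $Z$, with
$C=\|A_{K,Z}\|$ or $C=\Lambda$. By~\eqref{eq:norm}, $Tc:=\sum_zc_zK_z$ then extends to a bounded
operator $T:\ell_2(Z)\longrightarrow\cH_{K,Z}$ with dense range.
By~\eqref{eq:repro}, its adjoint is the sampling operator $Sf=(f(z))_{z\in Z}$.
Hence $ST=A_{K,Z}$, and $S$ is injective by~\eqref{eq:unique}.

If $Z$ is determining, then $ST$ is surjective, and so is $S$. Thus $S$ and $T=S^*$ are
isomorphisms, and $Z$ has the Riesz bounds $(\|T^{-1}\|^{-2},\|T\|^2)$.
Conversely, a lower Riesz bound makes $T$ injective with closed range. As the range is dense,
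$T$ is an isomorphism, and so are $S=T^*$ and $ST$.

Finally, $K_z=Te_z$ and $L_z=T(ST)^{-1}e_z=S^{-1}e_z$, so both families are Riesz bases.
The identity $SL_z=e_z$ reads $(L_z,K_w)_K=L_z(w)=\delta_{zw}$.
Applying $T$ to $c=\sum_zc_ze_z$, and $S^{-1}$ to $Sf=\sum_zf(z)e_z$, gives the stated
expansions in any order of summation.
\end{proof}

%--------------------------------------------------------------------
\section{Sampling Formulas for Tensor Product Kernels}
\label{sec:tp}
%--------------------------------------------------------------------
We are ready to prove the main theorem. For functions $f$ on $\R^{d_1}$ and $g$ on $\R^{d_2}$,
we write $f\cdot g$ for the function $(x,y)\mapsto f(x)g(y)$.

\begin{theorem}[Iske and Ohlsen]
\label{thm:main}
Let $K_1\in\pd(\R^{d_1})$ and $K_2\in\pd(\R^{d_2})$ have determining sequences
$X=(x_j)_{j\in\N}$ and $Y=(y_k)_{k\in\N}$, with sampling functions $L_{1,j}$ and $L_{2,k}$ as
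in~\eqref{eq:L}. For the kernel $K$ in~\eqref{eq:tp}, the following statements hold.
\begin{itemize}
\item[(a)] $K\in\pd(\R^{d_1+d_2})$.
\item[(b)] $X\times Y$ is determining in $\cH_K$.
\item[(c)] The families $(K_1(x_j,\cdot)\cdot K_2(y_k,\cdot))_{j,k\in\N}$ and
$(L_{1,j}\cdot L_{2,k})_{j,k\in\N}$ are dual Riesz bases of $\cH_{K,X\times Y}$, and
$$
    f=\sum_{j,k\in\N}f(x_j,y_k)\,L_{1,j}\cdot L_{2,k}
    \qquad\mbox{ for all } f\in\cH_{K,X\times Y}.
$$
\end{itemize}
\end{theorem}

\begin{proof}
(a) A finite point set in $\R^{d_1+d_2}$ lies in the product of its two projections.
These are finite, so they have Riesz bounds for $K_1$ and $K_2$. By Lemma~\ref{lem:product},
their product, and hence the given set, has Riesz bounds for $K$.

\smallskip
(b) By Theorem~\ref{thm:single}, $X$ and $Y$ have Riesz bounds. By Lemma~\ref{lem:product}, so
does $X\times Y$, which is therefore determining by (a) and Theorem~\ref{thm:single}.

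\smallskip
(c) We have $K_{(x_j,y_k)}=K_1(x_j,\cdot)\cdot K_2(y_k,\cdot)$ by definition.
In view of (b) and Theorem~\ref{thm:single}, it remains to show that
$L_{(x_j,y_k)}=L_{1,j}\cdot L_{2,k}$.
Let $\alpha,\beta\in\ell_2(\N)$ be the coefficients of $L_{1,j}$ and $L_{2,k}$ in~\eqref{eq:L}.
Then $(\alpha_m\beta_n)_{m,n}$ is square summable, so the functions
$$
    \sum_{m,n\leq N}\alpha_m\beta_nK_{(x_m,y_n)}
    =\Big(\sum_{m\leq N}\alpha_mK_1(x_m,\cdot)\Big)\cdot
     \Big(\sum_{n\leq N}\beta_nK_2(y_n,\cdot)\Big)
$$
converge in $\cH_{K,X\times Y}$ as $N\to\infty$. The right-hand side converges pointwise to
$L_{1,j}\cdot L_{2,k}$, which thus belongs to $\cH_{K,X\times Y}$.
Its value at $(x_m,y_n)$ is $\delta_{jm}\delta_{kn}$, so it equals $L_{(x_j,y_k)}$
by~\eqref{eq:unique}.
\end{proof}

By induction, the theorem extends to any finite number of factors. The general case of
Lemma~\ref{lem:product} also lets us move each row of the grid independently.

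\begin{corollary}
\label{cor:shift}
In the setting of Theorem~\ref{thm:main}, suppose that $K_2(y,y')$ depends only on $y-y'$.
Then, for arbitrary $t_1,t_2,\ldots\in\R^{d_2}$, the set
$$
    Z=\{(x_j,\,y_k+t_j) : j,k\in\N\}
$$
is determining in $\cH_K$.
\end{corollary}

\begin{proof}
The sets $Y_{x_j}:=Y+t_j$ have the same kernel matrix as $Y$, and hence the same Riesz bounds.
Apply Lemma~\ref{lem:product} and Theorem~\ref{thm:single}.
\end{proof}

Such a set need not lie in any determining grid. Indeed, let the $t_j$ be distinct and
convergent. Every Cartesian product containing $Z$ contains the convergent sequence of distinct
points $z_j=(x_1,y_1+t_j)$. By continuity, $Q_K(e_{z_j}-e_{z_{j+1}})\to0$, which rules out a
lower Riesz bound for that product.

%--------------------------------------------------------------------
\section{Conclusion and Future Work}
%--------------------------------------------------------------------
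Positive definiteness asks for Riesz bounds on every finite set, and the determining property
asks for them on one countable set. Both therefore pass to tensor product kernels by the same
finite estimate, after which uniqueness of interpolation identifies the dual basis.
For the sets in Corollary~\ref{cor:shift}, the sampling formula~\eqref{eq:st} still holds, but we
obtain no product formula for the sampling functions. It would be useful to compute them
efficiently from lower-dimensional data.

\end{document}
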